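\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}

\title{From Approximate to Pure Privacy on Finite Record Spaces at a Logarithmic Cost in Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper compares what can be disclosed under approximate and under pure differential privacy when each record takes one of $m$ values. Let $\varepsilon_0,\varepsilon\le 1$. Given any non-interactive $(\varepsilon_0,\delta)$-private signal on $n$ records, we construct a purely $\varepsilon$-private signal on $O(n\log(m/\gamma)/\varepsilon)$ records. At every database, it is within total variation distance $\gamma+4n\delta$ of the original signal applied to a random sample of $n$ records. Hence, for i.i.d.\ data from an unknown population, constant budgets and small $n\delta$, pure privacy costs at most a factor $O(\log m)$ in sample size, whatever the task and however large its output. The order $n\log m/\varepsilon$ is necessary once $n$ and $m$ exceed fixed polynomials in $\log(1/\delta)/\varepsilon_0$. For populations whose density with respect to a known distribution is at most $\Gamma$, the factor $\log m$ can be replaced by $\log(n\Gamma)$. The constructions are not claimed to be computationally efficient.
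\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

A data holder who adopts differential privacy has to choose between its pure and its approximate form. The pure form restricts every posterior belief that a signal can induce. \citet{xuzhao} use this fact to describe its Blackwell frontier, and they ask what can be said for other privacy notions. The approximate form allows the restriction to fail with small probability, and thereby admits many more signals. This paper determines how much information the relaxation can buy, measured by the number of records that a purely private signal needs in order to catch up.

The question matters because the two forms are known to differ, and the difference has mostly been studied one task at a time. Estimating $d$ binary attributes takes on the order of $d$ records under pure privacy and about $\sqrt d$ under approximate privacy \citep{hardttalwar,steinkeullman}. Properly learning a point among $m$ takes on the order of $\log m$ records under the first, and a number independent of $m$ under the second \citep{bbkn,bns}. For answering many counting queries within error $\alpha$, the classical bounds scale as $\alpha^{-3}$ and $\alpha^{-2}$ \citep{blr,hardtrothblum}. That gap was posed as an open problem by \citet{nikolovullman}, and recent pure mechanisms for query release are built for this specific task \citep{fitzsimons,zou}.

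General conversions have been more limited. The two forms are essentially equivalent in the non-interactive local model \citep{bunnelsonstemmer}. In the central model, the purification of \citet{lin} needs $\log(1/\delta)$ to be at least of the order of the dimension, or the bit length, of the output. Reductions that pass through replicability \citep{stability} square the sample size. We know of no earlier conversion for arbitrary signals in the central model whose sample size is linear in the original one and logarithmic in the size of the record space.

Our main result is such a conversion (Theorem~\ref{thm:finite}). Suppose records take $m$ values, $\gamma\le 1/3$, and $\pi$ is a non-interactive $(\varepsilon_0,\delta)$-private signal on $n$ records. If $K\ge n$ and
\begin{equation}\label{eq:intro}
K\ \ge\ \frac{16\,e^{\varepsilon_0}\,n\ln(m/\gamma)}{\varepsilon},
\end{equation}
then some purely $\varepsilon$-private signal on $K$ records is, at every database, within total variation distance $\gamma+4n\delta$ of $\pi$ applied to a random sample of $n$ records. Nothing is assumed about the purpose of $\pi$, and the number of its realizations plays no role. With i.i.d.\ records, one signal on the pure frontier therefore does as well as $\pi$, up to this error, in every decision problem about the population with payoffs in $[0,1]$ (Corollary~\ref{cor:frontier}). At constant budgets and for $\delta\le 1/(100n)$, pure privacy raises the sample complexity of a statistical task by a factor $O(\log m)$ at most (Corollary~\ref{cor:tasks}).

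The proof rests on a connection between posterior beliefs and pure privacy (Theorem~\ref{thm:linear}). Sampling a fraction $q$ of the records turns a pure budget $\Lambda$ into $\ln(1+q(e^\Lambda-1))$, and this bound is tight \citep{klnrs,balle}. We show that the dependence on $\Lambda$ becomes \emph{linear}, after a small modification of the signal, if an observer is unlikely to learn much about which records were sampled. Approximate privacy supplies this inferential guarantee. A pure budget $\Lambda=O(\log(m/\gamma))$ comes almost for free, by perturbing the sample with probability at most $\gamma$.

We then remove the dependence on $m$ for smooth data. If the conditional law of each record has density at most $\Gamma$ with respect to a known distribution, the same conclusion holds on average, with error $\gamma+8n\delta$ and with $4n\Gamma e^{\varepsilon_0}$ in place of $m$ (Theorem~\ref{thm:smooth}). Finally, for $\varepsilon_0\le1$ and fixed $\gamma$, both sample sizes are optimal up to a constant factor, provided the parameters exceed fixed polynomials in $\ln(1/\delta)/\varepsilon_0$ (Theorem~\ref{thm:lower}). An error of order $n\delta$ cannot be avoided on large record spaces (Proposition~\ref{prop:delta}).

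\section{Pure, Approximate and Membership Privacy}

\emph{Database.} Each record lies in a finite set $\X$ with $|\X|=m\ge2$. A database of size $K$ is $\theta=(\theta^{(1)},\dots,\theta^{(K)})\in\X^K$. We write $d(\theta,\theta')$ for the number of coordinates in which two databases differ, and call them neighbors if $d(\theta,\theta')=1$. Databases of the smaller size $n$ are denoted by $y$.

\emph{Signals.} A signal on $j$ records is a map $\pi:\X^j\to\Delta(S)$, where $S$ is a finite set of arbitrary size. We write $\pi(s|\theta)$ for the probability of the realization $s$, and $\pi(\theta)$ for the whole distribution. The total variation distance is $\TV(p,p')=\sum_s(p(s)-p'(s))_+$.

\begin{definition}[\citealp{dmns,dkmmn}]\label{def:dp}
A signal $\pi$ is $(\varepsilon,\delta)$-private if, for all neighbors $\theta,\theta'$,
\[
\sum_{s\in S}\bigl(\pi(s|\theta)-e^{\varepsilon}\pi(s|\theta')\bigr)_+\le\delta .
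\]
It is (purely) $\varepsilon$-private if this holds with $\delta=0$.
\end{definition}

An $\varepsilon$-private signal satisfies $\pi(s|\theta')\ge e^{-\varepsilon d(\theta,\theta')}\pi(s|\theta)$ for all $\theta,\theta'$ and $s$.

\subsection{Blackwell Frontier and Decisions about a Population}

Let $\overline\Pi^{\,\varepsilon}_K$ denote the Blackwell frontier of the $\varepsilon$-private signals on $K$ records, that is, those not strictly dominated by another such signal. \citet[Lemma 1 and Theorem 1]{xuzhao} show that every $\varepsilon$-private signal is dominated by a member of $\overline\Pi^{\,\varepsilon}_K$, and that the members are the signals whose posteriors are generated by strongly connected semi-chains. By \citet{blackwell}, a dominated signal is a garbling of the signal that dominates it.

To compare signals on different numbers of records, let the records be drawn independently from a population $P\in\Delta(\X)$. For a signal $\pi$ on $j$ records, write $\pi[P]:=\E_{\theta\sim P^j}\,\pi(\theta)$.

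\begin{definition}
A decision problem about the population consists of a prior over $P$, a finite action set $A$ and a measurable payoff $u:\Delta(\X)\times A\to[0,1]$. The value of a signal is
\[
V(\pi):=\max_{a:S\to A}\ \E_P\,\E_{s\sim\pi[P]}\,u(P,a(s)).
\]
\end{definition}

\subsection{Random Samples}

Fix $n\le K$ and put $q:=n/K$. Throughout, $T=(T_1,\dots,T_n)$ is a uniformly random tuple of distinct indices in $\{1,\dots,K\}$, which we also regard as a set. Let $\theta_T:=(\theta^{(T_1)},\dots,\theta^{(T_n)})$. For a signal $\pi$ on $n$ records, define
\[
\pi^K(s|\theta):=\E\,\pi(s|\theta_T),\qquad
\pi^K_k(s|\theta):=\E\bigl[\pi(s|\theta_T)\mid k\in T\bigr].
\]
Thus $\pi^K$ applies $\pi$ to a secret random sample. Consider an observer who knows $\theta$ but not $T$. Her prior belief that record $k$ was sampled is $q$, and after seeing $s$ it becomes $q\,\pi^K_k(s|\theta)/\pi^K(s|\theta)$. The following condition says that this belief is unlikely to rise much above $\beta q$. It is a version of the positive membership privacy of \citet{limembership}.

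\begin{definition}\label{def:membership}
Let $\beta\ge1$. A signal $\pi$ on $n$ records is $(\beta,\delta)$-membership private at size $K$ if, for all $\theta\in\X^K$ and all $k$,
\[
\sum_{s\in S}\bigl(\pi^K_k(s|\theta)-\beta\,\pi^K(s|\theta)\bigr)_+\le\delta .
\]
\end{definition}

\begin{lemma}\label{lem:membership}
An $(\varepsilon_0,\delta)$-private signal on $n$ records is $(e^{\varepsilon_0},\delta)$-membership private at every size $K\ge n$.
\end{lemma}

Section~\ref{sec:main} uses approximate privacy only through this lemma.

\section{From Approximate to Pure Privacy}\label{sec:main}

Pure privacy constrains each realization separately. We can therefore repair a signal one realization at a time and normalize afterwards. Given a signal $\rho$ on $n$ records and $\lambda\ge0$, set
\begin{equation}\label{eq:sigma}
g_s(\theta):=\min_{\theta'\in\X^K}e^{\lambda d(\theta,\theta')}\rho^K(s|\theta'),
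\qquad
\sigma(s|\theta):=\frac{g_s(\theta)}{\sum_{s'}g_{s'}(\theta)} .
\end{equation}
The function $g_s$ is the largest one below $\rho^K(s|\cdot)$ that obeys the constraints of $\lambda$-privacy. Envelopes of this kind go back to \citet{mcshane}. \citet{borgs} normalize them to extend private algorithms from a subset of the databases, and \citet{fitzsimons} uses a likelihood envelope for query release.\footnote{We describe this last preprint from memory. None of our proofs depends on it.} Privacy of $\sigma$ is immediate. What has to be shown is that taking the minimum destroys little probability.

\subsection{Connection Between Membership Posteriors and Pure Privacy}

\begin{theorem}\label{thm:linear}
Let $\pi$ and $\rho$ be signals on $n\le K$ records with the same realization set. Suppose $\pi$ is $(\beta,\delta)$-membership private at size $K$ and $\rho$ is $\Lambda$-private. Then the signal $\sigma$ in \eqref{eq:sigma}, with $\lambda=4\beta\Lambda n/K$, is well defined and $(8\beta\Lambda n/K)$-private. For every $\theta\in\X^K$,
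\[
\TV\bigl(\sigma(\theta),\pi^K(\theta)\bigr)\ \le\ 4n\delta+2\,\E\,\TV\bigl(\pi(\theta_T),\rho(\theta_T)\bigr).
\]
\end{theorem}

The case $\rho=\pi$ shows the content of the theorem. If a signal is both $\Lambda$-private and $(1,\delta)$-private, then its sampled version is within $4n\delta$ of an $8eq\Lambda$-private signal. Sampling alone guarantees only $\ln(1+q(e^\Lambda-1))$.

The reason is as follows. Suppose $\theta'$ differs from $\theta$ on a set $D$ of records. Only the sampled records of $D$ affect the likelihood of $s$, and each can lower it by a factor $e^{\Lambda}$ at most. By Jensen's inequality, the log-likelihood falls by at most $\Lambda$ times the \emph{posterior} expectation of $|T\cap D|$. This expectation is a sum of membership posteriors. So $K$ bounds, one for each record, control all the databases $\theta'$ in \eqref{eq:sigma} at once. No union bound over databases is taken, which is why $\delta$ need only be small relative to $1/n$.

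\subsection{Finite Record Spaces}

To apply Theorem~\ref{thm:linear} we need a purely private $\rho$ close to $\pi$, and we can afford a large budget. Call a signal symmetric if it does not depend on the order of the records.

\begin{lemma}\label{lem:crude}
Let $0<\gamma\le1/3$. For every symmetric signal $\pi$ on $n$ records, there is a $2\ln(m/\gamma)$-private signal $\rho$ with $\TV(\pi(y),\rho(y))\le\gamma/2$ for all $y\in\X^n$.
\end{lemma}

The signal $\rho$ perturbs the histogram of its input by the exponential mechanism of \citet{mcsherrytalwar} and then applies $\pi$. Rare perturbations of the input also appear in the work of \citet{zou} on query release. Taken alone they give only a weak guarantee, which Theorem~\ref{thm:linear} turns into a strong one.

\begin{theorem}\label{thm:finite}
Let $\varepsilon>0$, $0<\gamma\le1/3$, $\beta\ge1$ and
\[
K\ \ge\ \max\Bigl\{n,\ \frac{16\beta n\ln(m/\gamma)}{\varepsilon}\Bigr\}.
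\]
For every signal $\pi$ on $n$ records that is $(\beta,\delta)$-membership private at size $K$, there is an $\varepsilon$-private signal $\sigma$ on $K$ records such that
\[
\TV\bigl(\sigma(\theta),\pi^K(\theta)\bigr)\le\gamma+4n\delta\qquad\text{for all }\theta\in\X^K .
\]
In particular, $\TV(\sigma[P],\pi[P])\le\gamma+4n\delta$ for every population $P$. These conclusions hold for every $(\varepsilon_0,\delta)$-private $\pi$, with $\beta=e^{\varepsilon_0}$.
\end{theorem}

The signal $\sigma$ requires no knowledge of the population or of the use to which it will be put. It can thus be refined to a single frontier signal that serves all decision makers.

\begin{corollary}\label{cor:frontier}
Let $\pi$ be $(\varepsilon_0,\delta)$-private on $n$ records, let $0<\gamma\le1/3$, and let $K\ge n$ satisfy \eqref{eq:intro}. There is $\bar\sigma\in\overline\Pi^{\,\varepsilon}_K$ such that $V(\bar\sigma)\ge V(\pi)-\gamma-4n\delta$ in every decision problem about the population.
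\end{corollary}

A \emph{statistical task} consists of a set $\mathcal P\subseteq\Delta(\X)$ and a set $S_P\subseteq S$ of acceptable answers for each $P\in\mathcal P$. A signal solves it with probability $p$ if $\pi[P](S_P)\ge p$ for all $P\in\mathcal P$. Estimation, testing and learning on a finite record space all have this form.

\begin{corollary}\label{cor:tasks}
Suppose a $(1,\frac1{100n})$-private signal on $n$ records solves a statistical task with probability $0.9$. Then, for every $0<\varepsilon\le1$, an $\varepsilon$-private signal on $\lceil44\,n\ln(20m)/\varepsilon\rceil$ records solves it with probability $0.8$.
\end{corollary}

For example, consider a set $\mathcal Q$ of at least two counting queries. The mechanism of \citet{hardtrothblum} is $(1,\delta)$-private and answers them all within $\alpha$, with high constant probability, from $n=O(\sqrt{\log m\log(1/\delta)}\,\log|\mathcal Q|/\alpha^2)$ records (see \citealp[Section 4]{vadhan}). By Hoeffding's inequality, a random sample of this size preserves all the answers within $\alpha$ with high constant probability. Theorem~\ref{thm:finite} then gives error $O(\alpha)$ under $\varepsilon$-privacy, $\varepsilon\le1$, at every database of size
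\[
K=O\Bigl(\frac{(\log m)^{3/2}\sqrt{\log n}\,\log|\mathcal Q|}{\varepsilon\,\alpha^2}\Bigr).
\]
We do not claim that these logarithmic factors are the best for this task. The example shows that the exponent $\alpha^{-2}$ sought by \citet{nikolovullman} follows without looking inside the mechanism.

\section{Smooth Priors}

The bound of Theorem~\ref{thm:finite} deteriorates when a continuous record is discretized finely. This loss disappears if the data are not too concentrated relative to a known distribution, as in the smoothed analysis of \citet{haghtalab}.

\begin{definition}
Fix $\nu\in\Delta(\X)$ with full support and $\Gamma\ge1$. A prior $\mu\in\Delta(\X^j)$ is $\Gamma$-smooth if
\begin{equation}\label{eq:smooth}
\mu(\theta)\le\Gamma\,\nu(\theta^{(k)})\,\mu(\theta^{(-k)})\qquad\text{for all }\theta\text{ and }k,
\end{equation}
where $\mu(\theta^{(-k)})$ is the marginal probability of the coordinates other than $k$.
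\end{definition}

The definition covers $P^j$ for every population $P\le\Gamma\nu$, and it also allows dependent and non-identical records. The next lemma takes the place of Lemma~\ref{lem:crude}.

\begin{lemma}\label{lem:smooth}
Let $\pi$ be $(\varepsilon_0,\delta)$-private on $n$ records and let $0<\tau<1$. There is a $2\ln(\Gamma e^{\varepsilon_0}/\tau)$-private signal $\rho$ such that
\[
\E_{y\sim\mu}\TV(\pi(y),\rho(y))\le2n(\tau+\delta)\qquad\text{for every $\Gamma$-smooth }\mu\in\Delta(\X^n).
\]
\end{lemma}

For a fixed prior, we clip the joint density of database and realization one coordinate at a time. Coordinatewise repair is familiar from Lipschitz testing \citep{jha,dixit}, and we control its accumulated cost with the observation of \citet{crandalltartar} that monotone, mass-preserving maps do not expand $L^1$ distances. The minimax theorem then yields one signal for all smooth priors.

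\begin{theorem}\label{thm:smooth}
Let $\pi$ be $(\varepsilon_0,\delta)$-private on $n$ records. Let $\varepsilon>0$, $0<\gamma<1$ and
\[
K\ \ge\ \max\Bigl\{n,\ \frac{16\,e^{\varepsilon_0}\,n\ln(4n\Gamma e^{\varepsilon_0}/\gamma)}{\varepsilon}\Bigr\}.
\]
There is an $\varepsilon$-private signal $\sigma$ on $K$ records such that
\[
\E_{\theta\sim\mu_0}\TV\bigl(\sigma(\theta),\pi^K(\theta)\bigr)\le\gamma+8n\delta\qquad\text{for every $\Gamma$-smooth }\mu_0\in\Delta(\X^K).
\]
In particular, $\TV(\sigma[P],\pi[P])\le\gamma+8n\delta$ for every population $P\le\Gamma\nu$.
\end{theorem}

Smoothness is used only for accuracy. The signal $\sigma$ is $\varepsilon$-private on all of $\X^K$.

\section{Lower Bounds}

We now show that the conversion cannot be made cheaper in general. The example hides a codeword in a small part of the population. Error-correcting codes were used to separate the two privacy notions by \citet{de}. Our decoder follows the propose-test-release method of \citet{dworklei}, and the bound on pure signals is a packing argument as in \citet{hardttalwar}.

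\begin{theorem}\label{thm:lower}
Let $0<\varepsilon_0\le1$, $0<\delta\le1/10$ and $r=\lceil32\ln(1/\delta)/\varepsilon_0\rceil$. Suppose $n\ge8r$ and $m\ge r^4$. There is a finite family of populations on $\X$ with the following properties.
\begin{enumerate}
\item An $(\varepsilon_0,\delta)$-private signal on $n$ records identifies each of them with probability at least $0.99$.
\item For every $\varepsilon>0$, an $\varepsilon$-private signal on $K$ records that identifies a uniformly chosen one with probability at least $1/2$ must have
\[
K\ \ge\ \frac{n\ln m}{512\,\varepsilon}.
\]
\item For some $\nu$ with full support, every population in the family is at most $\max\{2,16m/n\}\,\nu$.
\end{enumerate}
\end{theorem}

In this range, and for fixed $\gamma$, parts 1 and 2 match Theorem~\ref{thm:finite} in $n$, $m$ and $\varepsilon$ simultaneously. They also show that starting from a smaller $\varepsilon_0$ does not remove the factor $1/\varepsilon$. For Theorem~\ref{thm:smooth}, let $\Gamma\ge2$ and take $m=\lfloor n\Gamma/16\rfloor$. If $m\ge r^4$, then $\ln m\ge\frac12\ln(n\Gamma)$, and part 3 shows that the factor $\ln(n\Gamma)$ is necessary, even for constant $\Gamma$.

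It remains to account for the error term.

\begin{proposition}\label{prop:delta}
For every $n$ and $0<\delta<1$, there is a $(0,\delta)$-private signal $\pi$ on $n$ records such that every $\varepsilon$-private signal $\sigma$ on $K$ records, with the same realization set, satisfies
\[
\max_{P\in\Delta(\X)}\TV(\sigma[P],\pi[P])\ \ge\ 1-(1-\delta)^n-\frac{K^2+2e^{\varepsilon}}{\sqrt m}.
\]
\end{proposition}

If $K$ grows only logarithmically with $m$, the last term vanishes as $m\to\infty$, and an error of order $\min\{1,n\delta\}$ remains.

\section{Discussion and Future Work}

For learning about a population on a finite record space, with constant budgets and small $n\delta$, approximate privacy saves at most a factor of order $\log m$ in sample size, and on some tasks it saves that much. Within this factor, the frontier described by \citet{xuzhao} also bounds what approximately private signals can achieve. The same holds for signals that only limit beliefs about membership in the sample.

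The results have three limitations. First, evaluating \eqref{eq:sigma} requires the likelihoods of the signal and a minimization over all databases. We do not know when it can be done efficiently. Second, we treat a single release. A signal may be built from many adaptive steps, but the conversion does not cover an outside analyst who chooses new queries after seeing earlier answers. Third, at a fixed database the benchmark is $\pi$ applied to a random sample, so it includes sampling error.

Two quantitative questions also remain. We have not determined the best dependence on $\varepsilon_0$ when $\varepsilon_0$ is large. Moreover, our lower bound concerns the hardest family of populations for a given $m$ or $\Gamma$, and it would be useful to know the exact cost of pure privacy for each family separately.

\newpage

\appendix

\section{Proofs}

\subsection*{Proof of Lemma~\ref{lem:membership}}

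\begin{proof}
Fix $\theta$ and $k$. Let $T'=T$ if $k\in T$. Otherwise, obtain $T'$ by replacing a uniformly chosen entry of $T$ with $k$. Conditionally on either case, $T'$ is uniform among the tuples that contain $k$. Hence $\pi^K_k(s|\theta)=\E\,\pi(s|\theta_{T'})$. Since $d(\theta_T,\theta_{T'})\le1$, convexity of the positive part gives
\[
\sum_s\bigl(\pi^K_k(s|\theta)-e^{\varepsilon_0}\pi^K(s|\theta)\bigr)_+
\le\E\sum_s\bigl(\pi(s|\theta_{T'})-e^{\varepsilon_0}\pi(s|\theta_T)\bigr)_+\le\delta .\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
\emph{Privacy.} Since $\rho$ is purely private, each function $\rho(s|\cdot)$ is either identically zero or everywhere positive, and at least one is positive. So $Z:=\sum_sg_s$ is everywhere positive and $\sigma$ is well defined. By the triangle inequality, $g_s(\theta)\le e^{\lambda}g_s(\theta')$ for all neighbors, and the same then holds for $Z$. Thus $\sigma$ is $2\lambda$-private.

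Taking $\theta'=\theta$ in \eqref{eq:sigma} gives $g_s(\theta)\le\rho^K(s|\theta)$. Hence $Z\le1$ and
\begin{equation}\label{eq:above}
\sigma(s|\theta)\ge g_s(\theta).
\end{equation}

\emph{Discarding revealing samples.} Fix $\theta$ for the rest of the proof. Write $f_s=\pi^K(s|\theta)$ and $f_{s,k}=\pi^K_k(s|\theta)$, and define
\begin{align*}
B_s&:=\{k: f_{s,k}>2\beta f_s\},\\
w_s(T)&:=\min\{\pi(s|\theta_T),\rho(s|\theta_T)\}\,\mathbf 1\{T\cap B_s=\emptyset\},\\
u_s&:=\E\,w_s(T).
\end{align*}
Then $0\le u_s\le f_s$. If $k\in B_s$, then $f_{s,k}\le2(f_{s,k}-\beta f_s)$. Membership privacy therefore gives $\sum_{s:\,k\in B_s}f_{s,k}\le2\delta$ for each $k$. Moreover,
\[
\pi(s|\theta_T)-w_s(T)\le\bigl(\pi(s|\theta_T)-\rho(s|\theta_T)\bigr)_++\sum_{k\in B_s}\pi(s|\theta_T)\mathbf 1\{k\in T\},
\]
and $\E[\pi(s|\theta_T)\mathbf 1\{k\in T\}]=qf_{s,k}$. Taking expectations, summing over $s$ and using $qK=n$, we obtain
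\begin{equation}\label{eq:loss}
\sum_s(f_s-u_s)\le\E\,\TV\bigl(\pi(\theta_T),\rho(\theta_T)\bigr)+2n\delta .
\end{equation}

\emph{The minimum retains the remaining mass.} Call $s$ good if $u_s>f_s/2$. For a good $s$, let $Q$ be the distribution of $T$ with density $w_s(T)/u_s$ relative to the uniform distribution. If $k\in B_s$, then $Q(k\in T)=0$. If $k\notin B_s$, then
\[
Q(k\in T)\le\frac{qf_{s,k}}{u_s}\le\frac{2\beta qf_s}{u_s}\le4\beta q .
\]
Now take any $\theta'\in\X^K$, and let $D$ be the set of coordinates in which it differs from $\theta$. Then $d(\theta_T,\theta'_T)=|T\cap D|$ and $\E_Q|T\cap D|\le4\beta q|D|$. By the $\Lambda$-privacy of $\rho$, the bound $\rho(s|\theta_T)\ge w_s(T)$ and Jensen's inequality,
\begin{align*}
\rho^K(s|\theta')
&\ge\E\bigl[e^{-\Lambda|T\cap D|}\rho(s|\theta_T)\bigr]
\ \ge\ u_s\,\E_Q\,e^{-\Lambda|T\cap D|}\\
&\ge u_s\,e^{-4\beta q\Lambda|D|}
\ =\ u_s\,e^{-\lambda d(\theta,\theta')}.
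\end{align*}
As $\theta'$ was arbitrary, $g_s(\theta)\ge u_s$.

\emph{Conclusion.} If $s$ is good, \eqref{eq:above} gives $(f_s-\sigma(s|\theta))_+\le f_s-u_s$. If it is not, then $(f_s-\sigma(s|\theta))_+\le f_s\le2(f_s-u_s)$. Summing over $s$ and applying \eqref{eq:loss} proves the theorem.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:finite} and Its Corollaries}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
A symmetric signal depends only on the histogram $h$ of its input, so we may write $\pi(s|h)$. For histograms with total $n$, let $\bar d(h,h')=\frac12\|h-h'\|_1$. The histograms of neighboring databases are at distance at most one. At most $m^{2j}$ histograms lie at distance $j$ from $h$, because each is reached by $j$ moves of one record from one value to another.

Put $\tau=\gamma/2$ and define
\[
N_h:=\sum_{h'}(\tau/m^2)^{\bar d(h,h')},\qquad
\rho(s|h):=\frac1{N_h}\sum_{h'}(\tau/m^2)^{\bar d(h,h')}\pi(s|h').
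\]
Then $1\le N_h\le\sum_{j\ge0}\tau^j=1/(1-\tau)$. The term $h'=h$ has weight at least $1-\tau$, so $\TV(\pi(h),\rho(h))\le\tau$. Between neighboring databases each weight changes by a factor of at most
\[
\frac{m^2}{\tau(1-\tau)}\le\frac{12m^2}{5\gamma}\le\frac{m^2}{\gamma^2},
\]
where both inequalities use $\gamma\le1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Averaging $\pi$ over all orderings of its input changes neither $\pi^K$ nor any $\pi^K_k$. We may therefore assume that $\pi$ is symmetric. Apply Theorem~\ref{thm:linear} with the signal $\rho$ of Lemma~\ref{lem:crude}. The budget is $16\beta n\ln(m/\gamma)/K\le\varepsilon$, and the error is at most $4n\delta+\gamma$.

If $\theta\sim P^K$, then $\theta_T\sim P^n$, so $\pi^K[P]=\pi[P]$. The bound for populations follows from the convexity of total variation. The last assertion follows from Lemma~\ref{lem:membership}.
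\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frontier}]
Let $\sigma$ be given by Theorem~\ref{thm:finite}. Using an optimal decision rule for $\pi$ with $\sigma$ loses at most $\gamma+4n\delta$, since payoffs lie in $[0,1]$. By \citet[Lemma 1]{xuzhao}, $\sigma$ is a garbling of some $\bar\sigma\in\overline\Pi^{\,\varepsilon}_K$. Hence $V(\bar\sigma)\ge V(\sigma)$ in every decision problem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tasks}]
Apply Theorem~\ref{thm:finite} with $\beta=e$ and $\gamma=1/20$. We have $16e<44$, and the error is at most $0.05+0.04$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:smooth}}

Write $\nu[f]=\sum_a\nu(a)f(a)$, and fix $R\ge1$. For $f:\X\to\mathbb R_+$ and $c\ge0$, put
\[
\psi(c,f):=\nu[(c-f)_+]-\nu[(f-Rc)_+].
\]
This function is continuous and nondecreasing in $c$, and $\psi(0,f)\le0\le\psi(\max f,f)$. Let $c(f)$ be the smallest $c\ge0$ with $\psi(c,f)\ge0$, so that $\psi(c(f),f)=0$. Define
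\[
Cf:=\min\bigl\{\max\{f,c(f)\},\,Rc(f)\bigr\}.
\]

\begin{lemma}\label{lem:clip}
For all $f,f':\X\to\mathbb R_+$ and $t,\tau>0$:
\begin{enumerate}
\item $\nu[Cf]=\nu[f]$ and $\max Cf\le R\min Cf$;
\item $C(tf)=t\,Cf$, and $f\le f'$ implies $Cf\le Cf'$;
\item $\nu[|Cf-Cf'|]\le\nu[|f-f'|]$;
\item $\nu[|Cf-f|]\le2\tau\nu[f]+2\nu[(f-R\tau\nu[f])_+]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $c=c(f)$. Part 1 holds because $Cf-f=(c-f)_+-(f-Rc)_+$ and $c\le Cf\le Rc$.

For part 2, homogeneity is clear. If $f\le f'$, then $\psi(c(f'),f)\ge\psi(c(f'),f')=0$. So $c(f)\le c(f')$, and hence $Cf\le Cf'$.

For part 3, monotonicity gives $|Cf-Cf'|\le C\max\{f,f'\}-C\min\{f,f'\}$. By part 1, the right-hand side has mean $\nu[|f-f'|]$.

For part 4, note that $\nu[|Cf-f|]=2\nu[(c-f)_+]=2\nu[(f-Rc)_+]$. If $c\le\tau\nu[f]$, the middle expression is at most $2\tau\nu[f]$. Otherwise the last one is at most $2\nu[(f-R\tau\nu[f])_+]$.
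\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Put $R=\Gamma e^{\varepsilon_0}/\tau$. The $2\ln R$-private signals with realizations in $S$ form a nonempty compact convex set, and so do the $\Gamma$-smooth priors. The quantity $\E_{y\sim\mu}\TV(\pi(y),\rho(y))$ is continuous, convex in $\rho$ and linear in $\mu$. By the minimax theorem, it suffices to find a suitable $\rho$ for each smooth $\mu$ separately.

Fix $\mu$. Let $w=\mu/\nu^n$ be its density, and let $F_s(y)=w(y)\pi(s|y)$. Write $\|\cdot\|$ for the norm of $L^1(\nu^n)$. Let $E_k$ average over coordinate $k$ with respect to $\nu$, and let $C_k$ apply $C$ in coordinate $k$, with the other coordinates held fixed.

\emph{One coordinate.} Condition \eqref{eq:smooth} says that $w\le\Gamma E_kw$. Where $E_kw=0$, both $F_s$ and $E_kF_s$ vanish. Elsewhere $E_kF_s=(E_kw)\,\bar\pi_s$, where $\bar\pi_s$ is the conditional expectation of $\pi(s|y)$ under $\mu$ given $y^{(-k)}$. This is an average over databases at distance at most one from $y$. By convexity and Definition~\ref{def:dp},
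\[
\sum_s\bigl(F_s-\Gamma e^{\varepsilon_0}E_kF_s\bigr)_+\le w\sum_s\bigl(\pi(s|\cdot)-e^{\varepsilon_0}\bar\pi_s\bigr)_+\le w\,\delta .
\]
Since $R\tau=\Gamma e^{\varepsilon_0}$ and $\sum_s\|F_s\|=\|w\|=1$, part 4 of Lemma~\ref{lem:clip} gives
\begin{equation}\label{eq:one}
\sum_s\|C_kF_s-F_s\|\le2(\tau+\delta).
\end{equation}

\emph{All coordinates.} Let $G_s=C_n\cdots C_1F_s$. By part 1 of Lemma~\ref{lem:clip}, applying $C_k$ enforces the inequality $F(y)\le RF(y')$ for neighbors that differ in coordinate $k$. It also preserves this inequality in any other coordinate $j$ where it already holds. Indeed, the restrictions $f,f'$ to two lines in direction $k$ that differ only in coordinate $j$ satisfy $f\le Rf'$, and part 2 gives $Cf\le R\,Cf'$. Hence $G_s(y)\le RG_s(y')$ for all neighbors.

By part 3 and the triangle inequality,
\[
\|C_k\cdots C_1F_s-F_s\|\le\|C_{k-1}\cdots C_1F_s-F_s\|+\|C_kF_s-F_s\| .
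\]
Induction and \eqref{eq:one} give $\sum_s\|G_s-F_s\|\le2n(\tau+\delta)$.

\emph{Normalization.} The function $G=\sum_sG_s$ has mean one and obeys the same ratio bound, so it is everywhere positive. Thus $\rho(s|y)=G_s(y)/G(y)$ is a $2\ln R$-private signal. Pointwise,
\[
\sum_s|G_s-w\rho(s|\cdot)|=|G-w|\le\sum_s|G_s-F_s|.
\]
Therefore
\[
\E_{y\sim\mu}\TV(\pi(y),\rho(y))=\frac12\sum_s\|F_s-w\rho(s|\cdot)\|\le\sum_s\|G_s-F_s\|\le2n(\tau+\delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Take $\rho$ from Lemma~\ref{lem:smooth} with $\tau=\gamma/(4n)$, so that $\Lambda=2\ln(4n\Gamma e^{\varepsilon_0}/\gamma)$. By Lemma~\ref{lem:membership}, Theorem~\ref{thm:linear} applies with $\beta=e^{\varepsilon_0}$, and the resulting budget is at most $\varepsilon$.

The inequalities \eqref{eq:smooth} are preserved by summing out coordinates, by reordering them and by taking mixtures. So if $\theta$ has a $\Gamma$-smooth law, then so does $\theta_T$. Averaging the bound of Theorem~\ref{thm:linear} over $\theta\sim\mu_0$ gives an error of at most $4n\delta+4n(\tau+\delta)=\gamma+8n\delta$. For the last assertion, take $\mu_0=P^K$.
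\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\emph{The populations.} The hypotheses give $m^{1/4}\ge r\ge32$. Let $b=\lfloor(m-1)/r\rfloor$. Then $b\ge m/(2r)\ge m^{3/4}/2\ge16\sqrt m$. Label distinct elements of $\X$ by a symbol $\bot$ and by the pairs $(i,a)$ with $1\le i\le r$ and $1\le a\le b$.

At most $2^rb^{3r/4}$ words in $\{1,\dots,b\}^r$ agree with a given word in more than $r/4$ positions. Greedy selection therefore gives a set $\mathcal C$ of words, any two of which agree in at most $r/4$ positions, with
\[
|\mathcal C|\ge(b/16)^{r/4}\ge m^{r/8}.
\]
For $c\in\mathcal C$, let $P_c$ put mass $8/n$ on each pair $(i,c_i)$ and the remaining mass on $\bot$. Part 3 holds when $\nu$ is the equal mixture of the point mass at $\bot$ and the uniform distribution on $\X$.

\emph{Part 1.} For $y\in\X^n$, let $v_c(y)$ count the indices $i$ such that $(i,c_i)$ occurs in $y$ and no other pair with first entry $i$ does. Changing one record changes each $v_c$ by at most $2$. For $c\ne c'$, an index counted by both $v_c$ and $v_{c'}$ has $c_i=c'_i$. Hence
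\begin{equation}\label{eq:two}
v_c(y)+v_{c'}(y)\le5r/4 .
\end{equation}
Let $v(y)=\max_cv_c(y)$, and let $\hat c(y)$ be a maximizer chosen by a fixed rule. Draw $L$ from the Laplace distribution with scale $2/\varepsilon_0$. The signal announces $\hat c(y)$ if $v(y)+L>3r/4$, and announces failure otherwise.

Let $y,y'$ be neighbors, so that $|v(y)-v(y')|\le2$. If $\hat c(y)=\hat c(y')$, the probabilities of each realization are within a factor $e^{\varepsilon_0}$. If not, \eqref{eq:two} gives $v(y)+v(y')\le5r/4+2$. Both values are then at most $5r/8+2\le11r/16$. At either database, a codeword is announced with probability at most
\[
\Pr(L>r/16)=\tfrac12e^{-\varepsilon_0r/32}\le\delta/2,
\]
so the two distributions are within total variation distance $\delta$. The signal is thus $(\varepsilon_0,\delta)$-private.

Under $P_c^n$, each pair $(i,c_i)$ is absent with probability $(1-8/n)^n\le e^{-8}$, and no other pair occurs. By Markov's inequality, $v_c(y)\ge7r/8$ except with probability at most $8e^{-8}<0.003$. In that case $\hat c(y)=c$ by \eqref{eq:two}, and it is announced except with probability at most $\Pr(L\le-r/8)\le\delta^2/2\le0.005$.

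\emph{Part 2.} Let $\sigma$ be $\varepsilon$-private on $K$ records. Since post-processing preserves privacy, we may assume that its realization is a guess in $\mathcal C$. Let $\theta_0=(\bot,\dots,\bot)$. Under $P_c^K$, the distance $d(\theta,\theta_0)$ has mean $8rK/n$, so it exceeds $32rK/n$ with probability at most $1/4$. Hence
\[
\frac12\le\frac1{|\mathcal C|}\sum_{c\in\mathcal C}\sigma[P_c](c)
\le\frac14+\frac{e^{32\varepsilon rK/n}}{|\mathcal C|}\sum_{c\in\mathcal C}\sigma(c|\theta_0)
=\frac14+\frac{e^{32\varepsilon rK/n}}{|\mathcal C|}.
\]
It follows that $32\varepsilon rK/n\ge\frac r8\ln m-\ln4\ge\frac r{16}\ln m$, as claimed.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:delta}}

\begin{proof}
Let $\pi$ publish each record independently with probability $\delta$. This signal is $(0,\delta)$-private. For a population $P$, let $S_P$ be the set of realizations in which some record is published and the first published record lies in the support of $P$. Then $\pi[P](S_P)=1-(1-\delta)^n$.

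Put $\ell=\lceil\sqrt m\rceil$. Draw $x_1,\dots,x_\ell$ independently and uniformly from $\X$, and let $P$ be their empirical distribution. A database from $P^K$ is obtained by drawing independent uniform indices $J_1,\dots,J_K$ and setting $\theta^{(k)}=x_{J_k}$. These indices are distinct except with probability at most $K^2/\ell$.

Condition on distinct indices and fix $j\le\ell$. Replace the record with index $j$, if there is one, by a fixed value. This changes at most one record and produces a database independent of $x_j$. Under $\sigma$, the first published record therefore equals $x_j$ with probability at most $e^\varepsilon/m$. Summing over $j$,
\[
\E_P\,\sigma[P](S_P)\le\frac{K^2}{\ell}+\frac{e^{\varepsilon}\ell}{m}\le\frac{K^2+2e^{\varepsilon}}{\sqrt m}.
\]
For some $P$, the probability $\sigma[P](S_P)$ is at most this average. Comparing it with $\pi[P](S_P)$ proves the proposition.
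\end{proof}

\end{document}
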